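# Without Loss of Resolution, There Is a Worst-Case Curse of Multilinguality up to Quadratic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bafna et al. (2026) showed that $L$ languages sharing a $D$-dimensional concept space can be embedded perfectly in $D+O(\log L)$ dimensions. Their embedding places points closer together than the concept space does, so it loses cosine resolution. We determine the worst-case cost of avoiding this loss, keeping their conditions unchanged.

Let the largest similarity between concepts be a rational $g\in[4/5,1)$, and let $D$ be large. As the permitted loss tends to zero, the worst-case dimension is $\min\{L*D,\,D^2/2\}+O_g(D+\log L)$, where $L*D\ge L$ is the composition number in Hurwitz's sum-of-squares problem. For one concept space with at most $2D^2$ concepts, it is exactly $L*D$ whenever $L*D\le D(D-3)/2$. The cost is therefore at least linear in $L$ up to about $D^2/2$ languages.

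We also find a sharp threshold at positive loss. For fixed $L\ge2$ and $g\to1$, the worst-case dimension for large $D$ jumps from at most $D+O_L(1)$ to $2D+O_L(1)$ when the loss falls below $(\frac34(1-\frac1L)+o(1))(1-g)^2$.

## 1 Introduction

A good multilingual embedding space reproduces the semantic structure of each language and keeps translations together. The *curse of multilinguality* is the observation that quality drops when a model of fixed size covers more languages (Conneau et al., 2020). Bafna et al. (2026) asked whether geometry forces this drop. They defined *perfect* multilingual spaces and built them by appending $O(\log L)$ coordinates to a concept space.

Their construction also spends a second resource. Each space has a *resolution scale*, an upper bound on the similarity of distinct points. In their example with 7000 languages, this scale is $0.9$ for the concept space and $0.995$ for the multilingual space. The guaranteed cosine gap shrinks twentyfold. Can the logarithmic bound be kept without this loss?

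We show that it cannot, and we locate where it fails. Let $g=1-\delta$ be the largest similarity between concepts, and give the multilingual space the scale $g+\varepsilon$. Put $\lambda_L=\frac34(1-\frac1L)$. For rational $g\in[4/5,1)$ and large $D$, we prove the following.

| Permitted loss | Worst-case dimension |
|---|---|
| $\varepsilon\ge\delta^2$ | at most $D+O_g(\log L)$ |
| $\varepsilon\ge\lambda_L\delta^2$ | at most $D+O_L(1)$ |
| $\varepsilon=\lambda\delta^2$, with $0<\lambda<\lambda_L$ and $g$ close enough to $1$ | $2D+O_L(1)$ |
| $\varepsilon\le\delta/\sqrt L$ | at least $\min\{L/2-1,\ D(D-3)/2\}$ |
| $\varepsilon\to0$ | $\min\{L*D,\ D^2/2\}+O_g(D+\log L)$ |

Here $L*D$ is the least number of squares of real bilinear forms that sum to $(p_1^2+\dots+p_L^2)(z_1^2+\dots+z_D^2)$.

The lower bounds apply at practical sizes. There is a 768-dimensional concept space with scale $0.9$ and fewer than two million concepts for which 7000 languages need at least **7000** dimensions at scale $0.9$. At scale $0.995$, the construction of Bafna et al. uses **798**.

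The main difficulty is that a perfect space only has to preserve similarity *rankings*, so it could gain resolution through a nonlinear map. We build a small set of concepts, a *ruler*, that prevents this in every dimension below $D(D-3)/2$.

## 2 Background

**Dimension bounds for embeddings.** The closest work is Bafna et al. (2026), whose model and language offsets we use. Their $\Omega(\log L)$ lower bound packs the translations of a single concept and uses neither ranking nor alignment. Weller et al. (2026) and Bangachev et al. (2026) study the trade-off between dimension and margin in top-$k$ retrieval, where there is no reference geometry to preserve.

**Embeddings that preserve rankings.** Arbitrary rankings can require dimension linear in the number of points (Bilu and Linial, 2005). Our rankings are realizable in dimension $D$, so any further cost comes from multilinguality. Kleindessner and von Luxburg (2014) show that rankings asymptotically determine a dense sample, up to similarity, in its own dimension. We need rigidity for a separated set in a much larger dimension.

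**Sums of squares.** A bilinear map $F:\mathbb R^L\times\mathbb R^D\to\mathbb R^d$ is *normed* if $\|F(p,z)\|=\|p\|\|z\|$. The least possible $d$ is $L*D$, and $\max\{L,D\}\le L*D\le LD$. Determining it is a classical problem (Shapiro, 2000). For unit vectors, polarization gives
$$\langle F(p,z),F(p,z')\rangle=\langle z,z'\rangle,\qquad \langle F(p,z),F(p',z)\rangle=\langle p,p'\rangle. \tag{1}$$

The Hurwitz–Radon theorem states that $L*D=D$ if and only if $L\le\rho(D)$. Here $\rho(2^{4i+j}k)=8i+2^j$ for $k$ odd and $0\le j\le3$. Rounding $D$ up to a multiple of $2^{\lceil L/2\rceil}$ gives
$$L*D<D+2^{\lceil L/2\rceil}. \tag{2}$$

Using normed maps to build equally spaced subspaces or isometries is an established idea (Lemmens and Seidel, 1973; Fickus et al., 2024; Jasper et al., 2024). Our constructions borrow it.

## 3 Multilinguality Conditions at a Prescribed Resolution

The three conditions below are those of Bafna et al. (2026).

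**Preliminaries.** Only cosines matter, so all embeddings are unit vectors. A concept space is a finite set $Z\subset S^{D-1}$. It is *$g$-separated* if distinct points have similarity at most $g$. A multilingual space of dimension $d$ assigns a vector $x_{z,\ell}\in S^{d-1}$ to each $z\in Z$ and each language $\ell\in\{1,\dots,L\}$. Throughout,
$$\tfrac45\le g<1,\quad \delta=1-g,\quad 0<\varepsilon<\delta,\quad L\ge2,\quad D\ge7,\quad M_D=\tfrac12D(D-3).$$

**Definition 1 (Monolingual structure).** For every $\ell$ and all $z,z',w,w'\in Z$,
$$\langle z,z'\rangle\le\langle w,w'\rangle\iff\langle x_{z,\ell},x_{z',\ell}\rangle\le\langle x_{w,\ell},x_{w',\ell}\rangle .$$

Equivalently, $\langle x_{z,\ell},x_{z',\ell}\rangle=f_\ell(\langle z,z'\rangle)$, where $f_\ell$ is strictly increasing on the similarities occurring in $Z$ and $f_\ell(1)=1$.

**Definition 2 (Cross-lingual alignment).** For all $z\ne z'$ and all languages $\ell,m,n$,
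$$\langle x_{z,\ell},x_{z,m}\rangle>\langle x_{z,\ell},x_{z',n}\rangle.$$

**Non-degeneracy.** The space has scale $\gamma_X<1$ if $\langle x_{z,\ell},x_{z',m}\rangle<\gamma_X$ whenever $(z,\ell)\ne(z',m)$.

A space satisfying all three conditions is *perfect at scale $\gamma_X$*.

## 4 The Dimension Needed to Keep the Resolution

### 4.1 Defining the cost of resolution

Let $\dim(Z,L,\gamma_X)$ be the least dimension of a space that is perfect at scale $\gamma_X$. The worst case at loss $\varepsilon$ is
$$W_g(D,L,\varepsilon)=\max\{\dim(Z,L,g+\varepsilon): Z\subset S^{D-1}\text{ is $g$-separated}\}.$$

If the largest similarity between distinct points of $Z$ is $g$, then the resolution scales of $Z$ are the numbers in $(g,1)$. The *lossless dimension* is the least dimension in which each of them can be matched:
$$\dim_0(Z,L)=\lim_{\varepsilon\downarrow0}\dim(Z,L,g+\varepsilon).$$
The limit exists by monotonicity, and it is finite by Theorem 1.1(b) below.

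### 4.2 Theorems

> **Theorem 1.** Let $g\in[4/5,1)$ be rational and let $D$ be sufficiently large in terms of $g$. Among concept spaces in $\mathbb R^D$ with largest similarity $g$,
> $$\max_Z\ \dim_0(Z,L)=\min\{L*D,\ D^2/2\}+O_g(D+\log L).$$
> One such space, with at most $2D^2$ concepts, has $\dim_0(Z,L)=L*D$ for every $L$ with $L*D\le M_D$.

We split this into a sufficient and a necessary dimension. Both parts also cover positive loss.

> **Theorem 1.1.** If $Z\subset S^{D-1}$ is $g$-separated, then $\dim(Z,L,g+\varepsilon)$ is at most each of the following:
>
> (a) $L*D$, provided $|Z|L\le e^{(D-2)/20}$;
>
> (b) $D+(L-1)*D$;
>
> (c) $O((D+\log L)/\varepsilon^2)$;
>
> (d) $D+O_g(\log L)$, provided $\varepsilon\ge\delta^2$;
>
> (e) $D(D+3)/2+O_g(\log L)$.

> **Theorem 1.2.** For rational $g$ and all $D$ sufficiently large in terms of $g$, there is a space $Z\subset S^{D-1}$ with largest similarity $g$ and $|Z|\le2D^2$ such that, for all $L$ and $\varepsilon$:
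>
> (a) $\dim_0(Z,L)\ge\min\{L*D,\ M_D\}$;
>
> (b) $\dim(Z,L,g+\varepsilon)\ge\min\{L,\ M_D\}$ if $\varepsilon\le\delta/L$;
>
> (c) $\dim(Z,L,g+\varepsilon)\ge\min\{\frac{L}{1+L\varepsilon^2/\delta^2}-1,\ M_D\}$.

The first claim of Theorem 1 follows from Theorems 1.1(b), 1.1(e) and 1.2(a). For the second, $L*D\le M_D$ gives $|Z|L\le D^4$, so Theorem 1.1(a) applies for large $D$.

The next theorem shows that a fixed positive loss can already double the dimension. Recall that $\lambda_L=\frac34(1-\frac1L)$.

> **Theorem 2.** Fix $L\ge2$.
>
> (a) If $\varepsilon\ge\lambda_L\delta^2$, then $W_g(D,L,\varepsilon)\le D+2^{\lceil L/2\rceil}+L$.
>
> (b) If $0<\lambda<\lambda_L$, there is $g_0<1$ such that, for every $g\in(g_0,1)$ and all sufficiently large $D$,
> $$2D\le W_g(D,L,\lambda\delta^2)\le2D+2^{\lceil L/2\rceil}.$$
> For $L=2$ the value is exactly $2D$.

### 4.3 Proof of Theorem 1.1

Every construction below visibly preserves rankings. It is then perfect at scale $\gamma_X$ if it meets the following condition.

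**(P)** Each similarity $\langle x_{z,\ell},x_{z,m}\rangle$ with $\ell\ne m$ is below $\gamma_X$ and above every similarity between embeddings of distinct concepts.

We use two standard estimates, proved in Appendix A.1.

**Lemma 1.** (i) If $u$ is uniform on $S^{k-1}$, $k\ge2$, $\|v\|\le1$ and $0<s<1$, then $\Pr[|\langle u,v\rangle|\ge s]\le(1-s^2)^{(k-1)/2}$.

(ii) For $n\ge1$ and $0<\eta<1$, there are linear isometries $V_1,\dots,V_L:\mathbb R^n\to\mathbb R^k$ with $k=O((n+\log L)/\eta^2)$ and $\|V_\ell^\top V_m\|\le\eta$ for $\ell\ne m$.

**Linear constructions.** Put $\tau=g+\varepsilon/2$. For (a) and (b) we take $x_{z,\ell}=R_\ell z$. The $R_\ell$ are linear isometries with $\langle R_\ell z,R_mz\rangle=\tau$ for all unit $z$ and $\ell\ne m$.

For distinct concepts, write $z'=sz+\sqrt{1-s^2}\,y$ with $y\perp z$ a unit vector. It suffices that, for all these pairs and all $\ell\ne m$,
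$$\langle R_\ell z,R_my\rangle\le\kappa:=\tau\sqrt{\tfrac{1-\tau}{1+\tau}}. \tag{3}$$
Indeed, $s<\tau$ implies $\kappa\sqrt{1-s^2}<\tau(1-s)$. So (3) gives $\langle R_\ell z,R_mz'\rangle\le s\tau+\kappa\sqrt{1-s^2}<\tau$, and (P) holds.

*Proof of (a).* Take a normed map $F$ into $\mathbb R^{L*D}$ and unit vectors $p_1,\dots,p_L\in\mathbb R^L$ with pairwise similarity $\tau$. Let $F_\ell=F(p_\ell,\cdot)$ and $R_\ell=F_\ell Q$, where $Q$ is a uniformly random orthogonal matrix. By (1), only (3) needs checking.

The vector $F_m^\top F_\ell Qz$ has norm at most $1$ and component $\tau$ along $Qz$. Its component orthogonal to $Qz$ therefore has norm at most $\sqrt{1-\tau^2}$. Given $Qz$, the vector $Qy$ is uniform on the unit sphere of $(Qz)^\perp$.

Since $\kappa/\sqrt{1-\tau^2}=\tau/(1+\tau)\ge4/9$, Lemma 1(i) shows that one instance of (3) fails with probability at most $(65/81)^{(D-2)/2}\le e^{-(D-2)/10}$. There are fewer than $(|Z|L)^2$ instances, so some $Q$ satisfies them all. ∎

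*Proof of (b).* Let $u_1,\dots,u_L\in\mathbb R^{L-1}$ be unit vectors with pairwise similarity $-1/(L-1)$. Take a normed map $F$ into $\mathbb R^{(L-1)*D}$, put $t=(1-\tau)(1-1/L)$, and set
$$R_\ell z=\sqrt{1-t}\,z\oplus\sqrt t\,F(u_\ell,z).$$
By (1), translations have similarity $\tau$. The left side of (3) is at most $t\le1-\tau$, and $1-\tau\le\kappa$ because $\tau^2\ge1/2$. ∎

*Proof of (c).* Apply Lemma 1(ii) with $n=D$ and $\eta=\varepsilon/3$. Set $x_{z,\ell}=\sqrt\tau\,z\oplus\sqrt{1-\tau}\,V_\ell z$. Translations have similarity within $\eta$ of $\tau$, hence in $(g,g+\varepsilon)$. Distinct concepts have similarity at most $g$ within a language and at most $\tau g+(1-\tau)\eta\le g$ across languages. ∎

**Offset constructions.** Here we tune the offsets of Bafna et al. Suppose that a concept space is $(1-\delta')$-separated and that $1/(1+\delta')<\gamma_X<1$. Choose $t$ with $1-\gamma_X<t<\delta'/(1+\delta')$. Set
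$$x_{z,\ell}=\sqrt{1-t}\,z\oplus\sqrt t\,u_\ell,$$
where the unit vectors $u_\ell$ come from Lemma 1(ii) with $n=1$.

Distinct concepts have similarity at most $1-(1-t)\delta'<1-t$. Translations have similarity within $\eta$ of $1-t<\gamma_X$. So (P) holds for some $\eta$ depending only on $\delta'$ and $\gamma_X$, using $O_{\delta',\gamma_X}(\log L)$ extra dimensions.

*Proof of (d).* Take $\delta'=\delta$ and $\gamma_X=g+\delta^2$, which exceeds $1/(1+\delta)$. ∎

*Proof of (e).* First map $z$ to $\sqrt{2/3}\,z\oplus\sqrt{1/3}\,zz^\top$, which uses $D(D+3)/2$ dimensions. Similarity $s$ becomes $(2s+s^2)/3$, a strictly increasing function on $[-1,1]$. The image is $(1-\delta')$-separated with $\delta'=\delta(3+g)/3$. Since $g(3+g)>3$, we have $g>1/(1+\delta')$. Now append offsets with $\gamma_X=g$. ∎

### 4.4 Proof of Theorem 1.2

The quadratic map in (e) gains resolution. We show that, for a suitable concept space, no ranking-preserving map into fewer than $M_D$ dimensions can do so.

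**Ruler construction.** Call a positive integer $q$ *admissible* if $2D$ divides $q$ and $qg$ is an integer. Then $q\delta\ge1$. Consider these *blocks* of unit vectors in $\mathbb R^D$.

- The *frame* consists of $\sqrt\delta(e_i+e_j)+\omega\mathbf 1$ for $1\le i<j\le D$, where $\omega\ge0$ gives unit norm. Two of its points have similarity $g$ if they share an index, and $2g-1$ otherwise.
- The *simplex* consists of $c_0,\dots,c_D$, with pairwise similarity $-1/D$.
- There is one *tick* for each $s\in\frac1q\mathbb Z$ with $|s|\le g-\frac1q$. It consists of the five points
$$v_\pm=\sqrt g\,e_1\pm\sqrt\delta\,e_2,\qquad w_\pm=\sqrt g\,e_1\pm\sqrt\delta\,e_3,\qquad h=\frac{s}{\sqrt g}e_1+\frac1{q\sqrt\delta}e_2+\nu e_4 .$$
Here $\nu$ gives $h$ unit norm, which is possible because $s^2/g+1/(q^2\delta)\le g+\delta=1$. Note that $\langle h,v_\pm\rangle=s\pm1/q$ and $\langle h,w_\pm\rangle=s$.

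Within each block, distinct points have similarity in $[-g,g]$. We say that $Z$ *contains a $q$-ruler* if it contains an orthogonal image of each block. The relative positions of the blocks do not matter.

**Lemma 2 (Rigidity).** Let $Z$ contain a $q$-ruler. Suppose that $z\mapsto x_z\in S^{d-1}$ satisfies Definition 1 with function $f$, and that $d<M_D$. Then there is $a\in(0,1]$ with the following properties.

(i) $f(s)=1-a+as$ for every $s\in\frac1q\mathbb Z\cap[-g,g]$.

(ii) Suppose that all distinct points of $Z$ have similarity in $[-g,g]$. Then there are a matrix $A$ and a vector $u$ with $A^\top A=aI$, $A^\top u=0$, $\|u\|^2=1-a$ and
$$\|x_z-Az-u\|^2\le2(D+1)/q\qquad\text{for all }z\in Z.$$

*Proof.* Put $f_1=f(g)$, $f_2=f(2g-1)$ and $\mu=1-2f_1+f_2$.

*The frame forces $\mu=0$.* This is the usual eigenvalue calculation for the line graph of a complete graph. Let $H$ be the $\binom D2\times D$ incidence matrix of pairs and indices, and let $J$ be the all-ones matrix. The image of the frame has Gram matrix
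$$\mu I+(f_1-f_2)HH^\top+f_2J .$$
The kernel of $H^\top$ has dimension at least $\binom D2-D=M_D$. The matrix $J$ vanishes on it because $H\mathbf 1=2\cdot\mathbf 1$. If $\mu\ne0$, the Gram matrix would have rank at least $M_D>d$. Hence $\mu=0$.

*The ticks make $f$ affine.* In each tick,
$$\|x_{v_+}+x_{v_-}-x_{w_+}-x_{w_-}\|^2=4+4f_2-8f_1=4\mu=0 .$$
Taking the inner product of this zero vector with $x_h$ gives $f(s+\frac1q)+f(s-\frac1q)=2f(s)$. So $f$ agrees on the grid with an affine function, whose slope $a$ is positive. The grid contains $g$ and $2g-1$, so this function takes the value $2f_1-f_2=1$ at $1$. This is the formula in (i).

*The simplex bounds the slope.* The grid contains $-1/D$. Let $u$ be the mean of the $x_{c_i}$. Since $\sum_i c_i=0$, we get $\langle x_{c_i},u\rangle=\|u\|^2=1-a$. In particular $a\le1$.

*Approximate linearity.* We now have $\langle x_{c_i}-u,x_{c_j}-u\rangle=a\langle c_i,c_j\rangle$. Thus $Ac_i=x_{c_i}-u$ defines a linear map with $A^\top A=aI$ and $A^\top u=0$. Under the hypothesis of (ii), monotonicity gives $|f(s)-(1-a+as)|\le1/q$ for every similarity $s$ occurring in $Z$.

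For $z\in Z$, put $\alpha_i=(1+D\langle z,c_i\rangle)/(D+1)$. Then $\sum\alpha_ic_i=z$, $\sum\alpha_i=1$ and $|\alpha_i|\le1$. The unit vector $Az+u=\sum\alpha_ix_{c_i}$ therefore has inner product at least $1-(D+1)/q$ with $x_z$. This proves (ii). ∎

A *partner* of $z$ is a concept $\hat z$ with $\langle z,\hat z\rangle=g$.

**Lemma 3.** Let $Z$ contain a $q$-ruler, and consider a perfect space at scale $g+\varepsilon$ of dimension $d<M_D$. Let $a_\ell$ be the slope from Lemma 2 for language $\ell$. Then $0\le1-a_\ell<\varepsilon/\delta$. If $z$ has a partner and $\ell\ne m$, then
$$g<\langle x_{z,\ell},x_{z,m}\rangle<g+\varepsilon. \tag{4}$$

*Proof.* We have $f_\ell(g)=g+(1-a_\ell)\delta\ge g$, and non-degeneracy gives $f_\ell(g)<g+\varepsilon$. Alignment gives $\langle x_{z,\ell},x_{z,m}\rangle>\langle x_{z,\ell},x_{\hat z,\ell}\rangle=f_\ell(g)$. The upper bound in (4) is non-degeneracy again. ∎

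**Test concepts.** Identify $\mathbb R^D$ with the sum-zero hyperplane of $\mathbb R^{D+1}$, and let
$$T=\{(e_i-e_j)/\sqrt2:\ 0\le i<j\le D\}.$$
Distinct points of $T$ have similarity $0$ or $\pm\frac12$, and these values lie on the grid. We use the classical fact that a quadratic form vanishing on $T$ is zero. Indeed, it vanishes on the basis $e_0-e_1,\dots,e_0-e_D$ and on all differences of basis vectors.

**Lemma 4.** Let $q$ be admissible and put $N=\frac32D(D+1)+1+10q$. Suppose that $N^2(8/9)^{(D-2)/2}<1$. Then some $g$-separated space with at most $N$ concepts contains a $q$-ruler, the set $T$, and a partner of each point of $T$.

The proof, by random placement, is in Appendix A.2.

*Proof of Theorem 1.2.* The least admissible $q$ is $O_g(D)$. For large $D$, Lemma 4 therefore gives a space $Z$ with $|Z|\le2D^2$.

(a) Suppose that $d=\dim_0(Z,L)<M_D$. Take perfect spaces in $\mathbb R^d$ with $\varepsilon\to0$, and pass to a subsequence along which every $x_{z,\ell}$ converges. By Lemmas 2(i) and 3, the limits satisfy
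$$\langle x_{z,\ell},x_{z',\ell}\rangle=\langle z,z'\rangle,\qquad\langle x_{z,\ell},x_{z,m}\rangle=g\qquad(z,z'\in T,\ \ell\ne m).$$

Since $T$ spans $\mathbb R^D$, the first identity gives linear isometries $R_\ell:\mathbb R^D\to\mathbb R^d$ with $x_{z,\ell}=R_\ell z$ on $T$. By the second, the quadratic form $\langle R_\ell z,R_mz\rangle-g\|z\|^2$ vanishes on $T$, and hence everywhere. With $\Gamma=\delta I+gJ$, it follows that
$$\Big\|\sum_\ell p_\ell R_\ell z\Big\|^2=(p^\top\Gamma p)\,\|z\|^2\qquad(p\in\mathbb R^L,\ z\in\mathbb R^D).$$
The matrix $\Gamma$ is positive definite. So $F(p,z)=\sum_\ell(\Gamma^{-1/2}p)_\ell R_\ell z$ is a normed map into $\mathbb R^d$, and $d\ge L*D$.

(b) Consider a perfect space at scale $g+\varepsilon$ with $d<M_D$, and fix $z\in T$. By (4), the $L$ translations of $z$ have Gram matrix $\delta I+gJ+E$, where $E$ has zero diagonal and all other entries in $(0,\varepsilon)$. If $\varepsilon\le\delta/L$, then $\|E\|<\delta$. The Gram matrix is then positive definite, so $d\ge L$.

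(c) In the same setting with arbitrary $\varepsilon$, apply the standard trace bound on rank (see Alon, 2009), which is Cauchy–Schwarz on the eigenvalues:
$$d+1\ge\operatorname{rank}(\delta I+E)\ge\frac{(\operatorname{tr}(\delta I+E))^2}{\|\delta I+E\|_F^2}\ge\frac{L}{1+L\varepsilon^2/\delta^2}.\qquad∎$$

**How many languages fit in 768 dimensions?** Take $D=768$ and $q=76800$. Then $N<2\cdot10^6$ and $(8/9)^{383}<10^{-19}$, so the condition of Lemma 4 holds. Also $M_D=293760$.

For $g=0.9$, Theorem 1.1(a) and part (a) above show that $\dim_0(Z,L)=768$ exactly when $L\le\rho(768)$. This concept space therefore holds exactly **17** languages without loss in its own dimension.

For $g=0.9-1/76800$, the concept space has scale $0.9$. Keeping that scale means $\varepsilon=1/76800\le\delta/7000$. By part (b), 7000 languages need at least 7000 dimensions.

### 4.5 Proof of Theorem 2(a)

Translations must be almost as far apart as neighbouring concepts. A rotation can safely move a point by up to half that distance, which supplies a quarter of its square. Offsets supply the other three quarters.

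*Proof.* Let $\theta=\arccos g$. Take $F$ as in Theorem 1.1(a), unit vectors $p_\ell\in\mathbb R^L$ at pairwise angle $\alpha<\theta/2$, and the simplex $u_\ell\in\mathbb R^{L-1}$ from Theorem 1.1(b). Set
$$x_{z,\ell}=\sqrt{1-t}\,F(p_\ell,z)\oplus\sqrt t\,u_\ell,\qquad\text{where}\quad\frac t{1-t}=\Big(1-\frac1L\Big)\Big(\cos\frac\theta2-g\Big).$$
Since $\cos(\theta/2)=\sqrt{1-\delta/2}\le1-\delta/4$, we have $0<t<\lambda_L\delta$. Within a language, rankings are preserved and distinct concepts have similarity at most $\sigma:=g+t\delta<g+\varepsilon$.

Translations have similarity $\tau(\alpha)=(1-t)\cos\alpha-t/(L-1)$. The choice of $t$ gives $\tau(\theta/2)=\sigma$. So $\sigma<\tau(\alpha)<g+\varepsilon$ for $\alpha$ slightly below $\theta/2$.

If $z\ne z'$ and $\ell\ne m$, the angle between $F(p_\ell,z)$ and $F(p_m,z')$ is at least $\theta-\alpha>\alpha$, by (1) and the triangle inequality. Hence $\langle x_{z,\ell},x_{z',m}\rangle<\tau(\alpha)$, and (P) holds. The dimension is $L*D+L-1$, and (2) finishes the proof. ∎

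### 4.6 Proof of Theorem 2(b)

The upper bounds follow from Theorem 1.1(b), inequality (2) and $1*D=D$.

For the lower bound it is enough to treat rational $g$. For other $g$, fix $\lambda'\in(\lambda,\lambda_L)$ and use a rational $g'<g$ so close to $g$ that $g+\lambda\delta^2\le g'+\lambda'(1-g')^2$.

We need a concept space with partners in nearly every position and direction. It is built in Appendix A.3.

**Lemma 5.** Let $0<\phi\le1/100$, and let $\delta\le(\phi/5)^8/4$ be rational. For all large $D$, there is a space $Z\subset S^{D-1}$ with these properties.

1. Distinct points have similarity in $[-g,g]$.
2. $Z$ contains a $q$-ruler with $q\ge D^2$.
3. For every orthonormal pair $(v,w)$, there is an orthonormal pair $(z,y)$ with $\|z-v\|\le\phi$ and $\|y-w\|\le\phi$ such that $Z$ contains $z$ and $\hat z=gz+\sqrt{1-g^2}\,y$.

*Proof of the lower bound.* Put $\beta=\lambda L/(L-1)<3/4$ and $\phi=(3/4-\beta)/100$. Take $\delta$ and $Z$ as in Lemma 5, so that $\sqrt\delta\le\phi$. Suppose that a perfect space at scale $g+\lambda\delta^2$ has dimension $d<2D\le M_D$. Below, $o(1)$ denotes a term whose norm tends to zero as $D\to\infty$ with $g$ fixed, uniformly over concepts and embeddings.

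*The offsets are short.* Lemmas 2 and 3 give $x_{z,\ell}=A_\ell z+u_\ell+o(1)$ with $\|u_\ell\|^2=1-a_\ell<\lambda\delta$. Since $\sum_{\ell<m}\|u_\ell-u_m\|^2\le L\sum_\ell\|u_\ell\|^2$, some two languages satisfy $\|u_\ell-u_m\|^2\le2\beta\delta$. Fix them, and put
$$r=\sqrt{2\delta},\quad A=A_\ell,\quad B=\frac{A_m-A_\ell}r,\quad b=\frac{u_m-u_\ell}r,\quad \xi(v)=Bv+b .$$
Then $\|b\|^2\le\beta$ and $x_{z,m}-x_{z,\ell}=r\xi(z)+o(1)$.

*Constraints at concepts.* Let $(z,y)$ be a pair from property 3. By (4), $\|x_{z,m}-x_{z,\ell}\|^2/r^2$ lies in $(1-\lambda\delta,1)$. So $\big|\|\xi(z)\|-1\big|\le\phi$ for large $D$.

Alignment gives $\langle x_{z,m},x_{z,\ell}\rangle>\langle x_{z,m},x_{\hat z,\ell}\rangle$, which rearranges to
$$\langle x_{z,m}-x_{z,\ell},\ x_{\hat z,\ell}-x_{z,\ell}\rangle<1-f_\ell(g)\le r^2/2 .$$
Thus $\langle\xi(z),Ay'\rangle\le\frac12+o(1)$, where $y'=(\hat z-z)/r=\sqrt{1-\delta/2}\,y-\sqrt{\delta/2}\,z$. Since $\|y'-y\|\le\sqrt\delta\le\phi$, we obtain $\langle\xi(z),Ay\rangle\le\frac12+2\phi$ for large $D$.

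*Constraints on the whole sphere.* The points $z$ above form a $\phi$-net of the sphere, and $\|Bz\|\le1+\phi+\sqrt\beta\le2$ on this net. Hence $\|B\|\le2/(1-\phi)\le3$. For every orthonormal pair $(v,w)$, property 3 now gives
$$\big|\|\xi(v)\|-1\big|\le4\phi,\qquad\langle\xi(v),Aw\rangle\le\tfrac12+7\phi. \tag{5}$$

Both $Av+u_\ell$ and $Av+u_\ell+r\xi(v)=A_mv+u_m$ are unit vectors. Therefore
$$|\langle\xi(v),Av\rangle|\le\tfrac r2\|\xi(v)\|^2+\|u_\ell\|\,\|\xi(v)\|\le2\phi. \tag{6}$$
By (5) and (6), the projection of $\xi(v)$ onto the range of $A$ has squared norm
$$\frac{\|A^\top\xi(v)\|^2}{a_\ell}\le\frac{(\frac12+7\phi)^2+4\phi^2}{1-\phi^2}\le\frac14+8\phi .$$

*Counting dimensions.* Let $P$ project onto the orthogonal complement of the range of $A$. It has rank $d-D<D$, so some unit vector $v$ satisfies $PBv=0$. For this $v$, we have $\|P\xi(v)\|^2=\|Pb\|^2\le\beta$. Hence
$$1-8\phi\le\|\xi(v)\|^2\le\beta+\tfrac14+8\phi .$$
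This gives $3/4-\beta\le16\phi$, contradicting the choice of $\phi$. ∎

## 5 Conclusion

The additive logarithmic cost of multilinguality depends on giving up some resolution. For $g\ge4/5$, a loss of $(1-g)^2$ is enough. For $g$ near $1$ and large $D$, a loss smaller by a constant factor can double the dimension with only two languages. As the loss vanishes, the worst-case dimension for rational $g$ and large $D$ follows Hurwitz's number $L*D$, until a quadratic feature map becomes cheaper. All of this occurs when every language has the same semantics.

## Limitations

**Scope of the lower bounds.** Our hard concept spaces are constructed, and we make no claim about trained models. The ruler uses the fact that Definition 1 preserves ties. The results are consistent with the $\Theta(\log L)$ theorem of Bafna et al., which fixes $Z$ and lets $L\to\infty$. Linear growth requires a loss that shrinks with $L$, by Theorem 1.1(c), and it ends near dimension $D^2/2$, by Theorem 1.1(e).

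**Remaining gaps.** We prove no new bound on $L*D$ itself. Theorem 2 is sharp for each fixed $L$ as $g\to1$. For the bound $D+O_g(\log L)$ to hold for all $D$ and $L$ at once, we only place the critical loss between $(\frac34-o(1))\delta^2$ and $\delta^2$.

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.
- N. Bafna, N. Verma, V. Zouhar, P. Koehn and D. Yarowsky. There is no theoretical curse of multilinguality for embedding space structure. arXiv:2608.17088, 2026.
- K. Bangachev, G. Bresler, J. Kogan and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- Y. Bilu and N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, 2005.
- A. Conneau et al. Unsupervised cross-lingual representation learning at scale. *ACL*, 2020.
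- M. Fickus, E. Gomez-Leos and J. W. Iverson. Radon–Hurwitz Grassmannian codes. arXiv:2404.06417, 2024.
- J. Jasper, N. Mankovich and D. G. Mixon. Optimal codes in the Stiefel manifold. arXiv:2407.01813, 2024.
- M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.
- P. W. H. Lemmens and J. J. Seidel. Equi-isoclinic subspaces of Euclidean spaces. *Indagationes Mathematicae*, 1973.
- D. B. Shapiro. *Compositions of Quadratic Forms*. De Gruyter, 2000.
- O. Weller, M. Boratko, I. Naim and J. Lee. On the theoretical limitations of embedding-based retrieval. *ICLR*, 2026.

## A Proof details

We use the usual volume bound: a subset of the unit ball of an $n$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^n$.

### A.1 Random directions (Lemma 1)

*Proof.* (i) We may assume $\|v\|=1$. Then $1-\langle u,v\rangle^2$ has the distribution $\operatorname{Beta}(j,\frac12)$ with $j=(k-1)/2$. For $0<x<1$,
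$$\int_0^xt^{j-1}(1-t)^{-1/2}dt=x^j\int_0^1t^{j-1}(1-xt)^{-1/2}dt\le x^j\int_0^1t^{j-1}(1-t)^{-1/2}dt .$$
Take $x=1-s^2$.

(ii) Choose the $V_\ell$ independently and uniformly. Fix a $\frac14$-net of $S^{n-1}$ of size at most $9^n$. The norm $\|V_\ell^\top V_m\|$ is at most twice the maximum of $|\langle V_\ell v,V_mw\rangle|$ over net points $v,w$. By (i), the failure probability is at most $L^2\,81^ne^{-(k-1)\eta^2/8}$. This is below $1$ for a suitable $k=O((n+\log L)/\eta^2)$. ∎

### A.2 A small hard concept space (Lemma 4)

**Proof sketch.** Independent random directions are nearly orthogonal. Placing the blocks and partners at random therefore creates no unwanted close pairs.

*Proof.* Apply independent uniform orthogonal maps to the blocks of the ruler. For each $z\in T$, independently choose a uniform unit vector $y_z\perp z$, and put $\hat z=gz+\sqrt{1-g^2}\,y_z$. Let $Z$ consist of the ruler, $T$ and these partners. Then
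$$|Z|\le\tbinom D2+(D+1)+10q+D(D+1)=N.$$

Count $T$ as one more block, and each $y_z$ as a block by itself. By Lemma 1(i), two vectors from different blocks have inner product exceeding $\frac13$ in absolute value with probability at most $(8/9)^{(D-2)/2}$. By the hypothesis, there is an outcome in which this never happens.

In that outcome, the ruler and $T$ together are $g$-separated. A partner $\hat z$ has similarity $g$ with $z$, and at most $g/2+1/3\le g$ with any other point of the ruler or of $T$. Two partners have similarity at most
$$\frac{g^2}2+\frac{2g\sqrt{1-g^2}+1-g^2}3\le\frac23+\frac{g^2}6\le g,$$
where the last step uses $g\ge4/5$. ∎

### A.3 Partners in every direction (Lemma 5)

**Proof sketch.** Covering all orthonormal pairs to accuracy $\phi$ takes exponentially many samples, at a rate that does not depend on $\delta$. For small $\delta$, that many random points are still separated.

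*Proof.* Give the set of orthonormal pairs the metric $\max\{\|v-v'\|,\|w-w'\|\}$. It has a $\phi/2$-net of size at most $K=(1+4/\phi)^{2D}$. The orthogonal group acts transitively by isometries, so each closed ball of radius $\phi/2$ has uniform measure at least $1/K$.

Draw $\lceil K\ln(4K)\rceil$ independent uniform pairs $(z,y)$. With probability at least $3/4$, the ball around each net point contains a drawn pair. Including a block $\{z,\hat z\}$ for every drawn pair then gives property 3.

Let $q$ be the least positive multiple of $2D^2$ with $qg$ an integer. Add a $q$-ruler, applying an independent uniform orthogonal map to each block. This gives property 2 using $O_g(D^2)$ further points. Since $1+4/\phi<5/\phi$, the total number of points is at most $(5/\phi)^{2D}$ for large $D$.

Property 1 holds within each block. Two points from different blocks are independent and uniform. By Lemma 1(i) and $1-g^2\le2\delta$, property 1 fails with probability at most
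$$(5/\phi)^{4D}(2\delta)^{(D-1)/2}\le(2\delta)^{-1/2}\,2^{-D/2}.$$
This tends to zero, so for large $D$ all three properties hold together with positive probability. ∎
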